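Claude

*Autonomous unpublished manuscript*

**PRODUCTS OF WEAK ASPLUND SPACES:
A CHARACTERIZATION OF STEGALL'S CLASS
AND A COUNTEREXAMPLE UNDER V = L**

**Abstract**

We ask whether generic differentiability of convex functions, and with it that of the optimal value in the Pascoletti–Serafini scalarization, passes from two Banach spaces to their product. We prove that a Banach space belongs to Stegall's class if and only if its product with every Hilbert space is weak Asplund. Assuming the axiom of constructibility, we construct a weak Asplund space whose product with $\ell_2(\omega_2)$ is not weak Asplund. Without additional axioms, we show that if a weak Asplund space has a bounded fundamental biorthogonal system, then its closed subspaces, dense-range images and finite powers are weak Asplund. Relative to a supercompact cardinal, it is consistent that the product of any two such spaces is weak Asplund.

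2020 *Mathematics subject classification*: 46 B 26, 46 G 05, 03 E 35, 90 C 29.

## 1. Introduction

The method of Pascoletti and Serafini [14] replaces a vector optimization problem by a family of scalar problems with a parameter $(p,q)$. Under convexity and interiority assumptions, Sterna-Karwat [18] proved that the optimal value is locally Lipschitz in $(p,q)$, and densely Hadamard differentiable when the objective space is a separable Banach space. Beyond the separable case the natural setting is a weak Asplund space, in which continuous convex functions are Gâteaux differentiable on residual sets. One would like differentiability to persist when two groups of criteria are combined. This leads to the question whether a product of weak Asplund spaces is weak Asplund.

Questions about the permanence of this property go back to Larman and Phelps [12]; see also [4, 15]. Cheng and Fabian [1] treated a separable factor for the weaker property of dense differentiability. A preprint of Shang [16], which we do not use, addresses the factor $\mathbf R$. Stegall [17] found a sufficient condition for the weak Asplund property which passes to products and subspaces. Kalenda [8], building on [7, 9], showed that this condition is not necessary, under axioms equiconsistent with a measurable cardinal. A necessary topological condition is due to Čoban and Kenderov [2].

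We prove a converse of Stegall's theorem for spaces with sufficiently large biorthogonal systems of a certain kind (Section 3). It shows that Stegall's class consists exactly of the spaces whose products with all Hilbert spaces are weak Asplund. It also settles the problems of subspaces, dense-range images and finite powers for spaces with a bounded fundamental biorthogonal system. Assuming V = L, we then find a weak Asplund space whose product with a Hilbert space is not weak Asplund (Section 4). Thus ZFC, if consistent, does not prove that products are preserved. If a supercompact cardinal is consistent, some additional axiom is unavoidable for examples of our type (Section 5). The consequences for the scalarization method are drawn in Section 6.

## 2. Preliminaries

Banach spaces are real and $\kappa$ is an infinite cardinal. The dual ball $B_{Y^*}$ carries the weak\* topology, and $\operatorname{dens}Y$ is the density character of $Y$. A *dense-range image* of $Y$ is a Banach space into which some bounded operator maps $Y$ densely. The space $Y$ is *weak Asplund* if every continuous convex function on an open convex subset of $Y$ is Gâteaux differentiable on a residual subset of its domain.

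A nonempty open set is called a *region*. Elements of $\kappa^{<\omega}$ are called *nodes*. The length of a node $t$ is $|t|$, its *children* are its extensions by one term, and $[t]$ is the set of its extensions in the complete metric space $\kappa^\omega$. We use freely the Banach category theorem, by which a locally meagre set is meagre [13].

The first lemma is the usual argument for the Banach–Mazur game [13].

**LEMMA 2.1.** *Consider a collection of "positions", each carrying a region of a topological space and having some positions as successors. Suppose that the region of a position contains those of its successors, and that each of its subregions contains the region of a successor. Fix an initial position. Then every point of its region, outside a meagre set, lies in all the regions along some infinite sequence of successive positions starting from it.*

**PROOF.** At each position retain a maximal family of successors with disjoint regions. For each $n$, the regions retained after $n$ steps are disjoint and their union is dense in the initial region. A point belonging to all these unions determines the sequence. ∎

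The next lemma is also well known.

**LEMMA 2.2.** *A continuous open surjection from a completely metrizable space onto a metrizable space maps residual sets to residual sets. Every nonempty complete metric space of weight at most $\kappa$ is such an image of $\kappa^\omega$.*

**PROOF.** Let $\pi$ be the surjection and let $O_n$ be dense open subsets of its domain. Apply Lemma 2.1 to the images of regions $U_n\subseteq O_n$ with $\operatorname{diam}U_n\le2^{-n}$ and $\overline{U_n}\subseteq U_{n-1}$, where $U_0$ is the whole domain. A point of $\bigcap\pi(U_n)$ is the image of the point of $\bigcap U_n$.

For the second assertion, choose regions $T_t$, starting from the whole space, so that $T_t$ is the union of the sets $T_{t'}$ over the children $t'$ of $t$. Arrange that $\overline{T_{t'}}\subseteq T_t$ and $\operatorname{diam}T_{t'}\le2^{-|t|}$. The induced map sends $[t]$ onto $T_t$. ∎

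An *usco* is an upper semicontinuous multifunction with nonempty compact values in a Hausdorff space. Every usco contains a minimal one. An usco $\varphi$ is minimal if and only if, for all open sets $V$ and $O$,

$$\varphi(V)\cap O\ne\emptyset\quad\Longrightarrow\quad\varphi(V')\subseteq O\ \text{ for some region }V'\subseteq V. \tag{1}$$

Hence minimality is preserved by continuous maps of the range and by continuous open changes of variable in the domain. A minimal usco from a Baire space into a metrizable compact space, or into the dual ball of an Asplund space, is single-valued on a residual set. These facts can be found in [4, 15].

We say that a compact space has property $S_\kappa$ if every minimal usco into it, from a completely metrizable space of weight at most $\kappa$, is single-valued on a residual set. By Lemma 2.2 it suffices to test the domain $\kappa^\omega$. Let $\mathcal S_\kappa$ be the class of Banach spaces whose dual ball has $S_\kappa$. *Stegall's class* is $\mathcal S=\bigcap_\kappa\mathcal S_\kappa$. The original definition allows all Baire domains, and gives the same class by [10].

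We need the following form of Stegall's results [17].

**LEMMA 2.3.** *Property $S_\kappa$ passes to closed subsets, finite products and continuous images. The class $\mathcal S_\kappa$ contains all separable spaces and all Asplund spaces, and is closed under finite products, closed subspaces and dense-range images. If $Y\in\mathcal S_\kappa$ and $\operatorname{dens}Y\le\kappa$, then $Y$ is weak Asplund.*

**PROOF.** The assertions on closed subsets and products are immediate. If $\pi$ is a continuous surjection of compact spaces and $\varphi$ is a minimal usco into its range, any minimal usco $\psi\subseteq\pi^{-1}\varphi$ satisfies $\pi\psi=\varphi$. This deals with images. The assertions on $\mathcal S_\kappa$ follow by taking adjoints.

Finally, the subdifferential of a continuous convex function is locally an usco into a multiple of $B_{Y^*}$. A minimal usco contained in it is single-valued on a residual set. At those points the subdifferential has a norm-to-weak\* continuous selection, which implies Gâteaux differentiability [15, Section 2]. ∎

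A *null system* of size $\kappa$ in $Y$ is a biorthogonal system $(e_j,e_j^*)_{j\in J}$ with $|J|=\kappa$ such that

$$\|e_j\|\le1,\qquad \sup_j\|e_j^*\|<\infty,\qquad (e_j^*(y))_{j\in J}\in c_0(J)\quad\text{for all }y\in Y.$$

It is *full* if $\kappa=\operatorname{dens}Y$. A biorthogonal system is *bounded* if $\sup_j\|e_j\|\|e_j^*\|<\infty$, and *fundamental* if its vectors span a dense subspace. In an infinite-dimensional space, a bounded fundamental system becomes a full null system after normalization. Null systems also lift from quotients.

## 3. Differentiability of convex functions and single-valuedness of uscos

In this section $Y$ has a null system of size $\kappa$, with $\|e_j^*\|\le b$. We fix a nonempty space $T$ of weight at most $\kappa$ and a minimal usco $\varphi:T\to B_{Y^*}$. Our aim is to construct one sublinear function on $Y$ whose points of differentiability produce points at which $\varphi$ is single-valued.

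For a region $V\subseteq T$ and $y\in Y$ put

$$\sigma_V(y)=\sup\{\xi(y):\xi\in\varphi(V)\},\qquad \operatorname{osc}_V(y)=\sigma_V(y)+\sigma_V(-y).$$

By (1), for fixed $y$ we can make $\operatorname{osc}_V(y)$ arbitrarily small by passing to a subregion. Split $J$ into disjoint sets $J_t$ $(t\in\kappa^{<\omega})$ and $J^r$ $(r=1,2,\dots)$, all of size $\kappa$. Put $\gamma_0=1$ and $\gamma_{n+1}=2^{-n-5}\gamma_n$.

**LEMMA 3.1.** *There are regions $V_t\subseteq T$, vectors $d_t\in Y$, and distinct indices $j(t)\notin\bigcup_rJ^r$ for $t\neq\emptyset$, with the following properties. Here $e_t=e_{j(t)}$, $|t|=n$, and $t'$ denotes a child of $t$.*

(a) *$V_{t'}\subseteq V_t$, and every region in $V_t$ contains $V_{t'}$ for infinitely many $t'$.*

(b) *$\xi(e_{t'})>\sigma_{V_t}(e_{t'})-2^{-n-2}$ for all $\xi\in\varphi(V_{t'})$.*

(c) *$d_\emptyset=0$, $d_{t'}=d_t+\frac14\gamma_ne_{t'}$, and $\operatorname{osc}_{V_t}(d_t)\le\gamma_{n+1}$.*

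**PROOF.** Put $\delta=2^{-n-2}$. Call a region $V$ *stable for $t$* if, for every region $V'\subseteq V$, there are $\kappa$ indices $j\in J_t$ with

$$\sigma_{V'}(e_j)>\sigma_V(e_j)-\delta. \tag{2}$$

Every region contains a stable one. Otherwise we could shrink it $k$ times, each time lowering $\sigma_V(e_j)$ by at least $\delta$ for all $j\in J_t$ outside a set of size less than $\kappa$. Some $j$ would avoid all $k$ exceptional sets. This is impossible when $k\delta>2$.

Let $V_\emptyset$ be stable for $\emptyset$. Suppose that $V_t$ has been chosen and is stable for $t$. Fix a base of $T$ of size at most $\kappa$, and list the basic regions contained in $V_t$ as $(B_\alpha)_{\alpha<\kappa}$, each infinitely often. By recursion choose distinct $j_\alpha\in J_t$ satisfying (2) with $V=V_t$ and $V'=B_\alpha$.

For the child $t'$ ending in $\alpha$, put $j(t')=j_\alpha$; this determines $d_{t'}$. Using (1), shrink $B_\alpha$ to obtain (b) and the required bound on the oscillation at $d_{t'}$. Shrink once more to obtain a region $V_{t'}$ stable for $t'$. ∎

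Note that $\|d_t\|\le1$. Write $e_t^*=e^*_{j(t)}$. To every $j\in J^r$ attach the number $r(j)=r$ and a finite set $E(j)$ of nonempty nodes. We do this so that every such finite set occurs within each $J^r$.

A *piece* is a triple $a=(t,\xi,F)$ such that

- $t$ is a node and $\xi\in\varphi(V_t)$;
- $F$ is a finite subset of $\bigcup_rJ^r$ with at most one element in each $J^r$;
- no initial segment of $t$, including $t$ itself, belongs to $E(j)$ for any $j\in F$.

Each piece defines a linear functional, and we let $h$ be the supremum of these functionals:

$$a(y)=\xi(y)+\sum_{n=1}^{|t|}2^{-n}e^*_{t|n}(y)+\sum_{j\in F}2^{-r(j)}e_j^*(y),\qquad h(y)=\sup_a a(y).$$

The function $h$ is sublinear and $(1+2b)$-Lipschitz. Truncating $t$ or deleting elements of $F$ turns a piece into a piece.

The piece $(t,\xi,F)$ *passes through* $s$ if $t$ extends or equals $s$. A node $s$ is *locked at* $y$ if the supremum of $a(y)$ over the pieces not passing through $s$ is less than $h(y)$. This is an open condition on $y$. Two nodes locked at the same point are comparable, since a nearly maximal piece passes through both. The empty node is locked everywhere.

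**LEMMA 3.2.** *If $a$ passes through $t$ and $\tilde a$ does not, then $a(d_t)-\tilde a(d_t)\ge\gamma_{|t|}$.*

**PROOF.** The assertion is vacuous for $t=\emptyset$. Assume it for a node $t$ of length $n$. Let $a$ pass through a child $t'$ of $t$, and suppose that $\tilde a$ does not.

If $\tilde a$ does not pass through $t$, we use $a(e_{t'})-\tilde a(e_{t'})\ge-2$ to get

$$a(d_{t'})-\tilde a(d_{t'})\ge\gamma_n-\tfrac12\gamma_n\ge\gamma_{n+1}.$$

If $\tilde a$ passes through $t$, biorthogonality and (c) give $a(d_t)-\tilde a(d_t)\ge-\gamma_{n+1}$. By (b), $a(e_{t'})-\tilde a(e_{t'})\ge2^{-n-1}-2^{-n-2}$. Hence

$$a(d_{t'})-\tilde a(d_{t'})\ge2^{-n-4}\gamma_n-\gamma_{n+1}=\gamma_{n+1}.\qquad∎$$

The gaps $\gamma_n$ decrease rapidly, so to use them we need short pieces which are very nearly maximal. The sets $E(j)$ provide such pieces after a small perturbation of the point.

**PROPOSITION 3.1.** *For every region $U\subseteq Y$ and every integer $k$ there is a region $V\subseteq T$ with the following property.*

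(\*) *Every region in $V$ contains $V_{t'}$ for some node $t'$, with $|t'|>k$, which is locked at a point of $U$.*

**PROOF.** Choose a closed ball of centre $y$ and radius $2\rho>0$ in $U$. Since the system is null, there is $r$ such that $|e_j^*(y)|\le\rho/4$ for all $j\in J^r$. Choose $N\ge k$ with $2^{-N}b\|y\|\le2^{-r}\rho/4$, and put $\eta=\rho\gamma_{N+1}/8$. The set

$$E=\{s:|s|>N,\ |e_s^*(y)|>\eta\}$$

is finite. Take $j\in J^r$ with $E(j)=E$ and put $y_1=y+\rho e_j$.

Consider any piece $(t,\xi,F)$. If $j\in F$, truncating $t$ to length at most $N$ lowers the value at $y_1$ by at most $\eta$. If $j\notin F$, truncate $t$ in the same way, delete the element of $F\cap J^r$ if there is one, and insert $j$. The result is a piece, and its value at $y_1$ has increased by at least

$$2^{-r}\left(\tfrac34\rho-\tfrac14\rho-\tfrac14\rho\right)>0.$$

Consequently some piece $a=(t,\xi,F)$ with $|t|\le N$ satisfies $a(y_1)>h(y_1)-2\eta$. By (1) there is a region $V\subseteq V_t$ such that $\xi'(y_1)>\xi(y_1)-\eta$ for all $\xi'\in\varphi(V)$.

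Let $V'\subseteq V$ be a region. By (a) we can extend $t$, one term at a time, to a node $t'$ of length $N+1$ with $V_{t'}\subseteq V'$. Infinitely many choices are available at each step. We may therefore require that each new node $s$ satisfies $|e_s^*(y_1)|\le\eta$ and lies in no $E(i)$ with $i\in F$.

Take $\xi'\in\varphi(V_{t'})$. Then $a'=(t',\xi',F)$ is a piece and $a'(y_1)>h(y_1)-4\eta$. Put $y_2=y_1+\rho d_{t'}\in U$. By Lemma 3.2, every piece $\tilde a$ not passing through $t'$ satisfies

$$a'(y_2)-\tilde a(y_2)\ge-4\eta+\rho\gamma_{N+1}=4\eta.$$

Thus $t'$ is locked at $y_2$. ∎

**THEOREM 3.1.** *A weak Asplund space with a null system of size $\kappa$ belongs to $\mathcal S_\kappa$.*

**PROOF.** Since $T$ may be replaced by any of its regions, it suffices to show that $\varphi$ is single-valued on a residual subset of some region. Choose dense open sets $O_n\subseteq Y$ $(n\ge0)$ such that $h$ is Gâteaux differentiable on $\bigcap O_n$.

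A position of rank $n$ is a triple $(t,U,W)$, carrying the region $W$, such that

(i) $|t|\ge n$, $U\subseteq O_n$ is a region of diameter at most $2^{-n}$, and $t$ is locked at every point of $U$;

(ii) $W\subseteq V_t$ is a region satisfying (\*) for $U$ and $k=|t|$, and $\operatorname{osc}_W\le3\cdot2^{-n}$ on $U$.

Every pair $(t,U)$ satisfying (i) can be completed to a position. Indeed, take $V$ from Proposition 3.1 and apply (\*) to $V$ itself. The resulting node $t'$ is comparable with $t$ and longer, so $V_{t'}\subseteq V\cap V_t$. Choose a region $W\subseteq V_{t'}$ with $\operatorname{osc}_W\le2^{-n}$ at one point of $U$. Then (ii) holds, because $\operatorname{osc}_W$ is 2-Lipschitz and (\*) passes to subregions. In particular there is a position of rank 0, with $t=\emptyset$.

The successors of a position $(t,U,W)$ of rank $n$ are the positions $(t',U',W')$ of rank $n+1$ with $\overline{U'}\subseteq U$ and $V_{t'}\subseteq W$. By (\*) and the preceding paragraph, every region in $W$ contains the region of a successor.

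By Lemma 2.1 it remains to consider a point $x\in\bigcap W_n$, where $(t_n,U_n,W_n)$ are successive positions. Let $y$ be the point of $\bigcap U_n$. For $n\ge1$ choose a piece passing through $t_n$ whose value at $y$ exceeds $h(y)-2^{-n}$. Truncating its node to $t_n$ changes that value by at most $2^{-n}b\|y\|$. Since $x\in V_{t_n}\subseteq W_{n-1}$, we may then replace its middle entry by any $\xi\in\varphi(x)$, at a further cost of at most $6\cdot2^{-n}$.

We obtain functionals $\zeta_n$ such that, for every $\xi\in\varphi(x)$,

$$\xi+\zeta_n\le h\ \text{ on }Y,\qquad(\xi+\zeta_n)(y)\to h(y).$$

It follows that

$$(\xi-\xi')(v)\le h(y+v)+h(y-v)-2h(y)\qquad(\xi,\xi'\in\varphi(x),\ v\in Y).$$

Since $h$ is Gâteaux differentiable at $y$, we conclude that $\xi=\xi'$. ∎

In the next corollary no assumption is made on $Y$.

**COROLLARY 3.1.** *Let $Y$ be a Banach space and let $\kappa\ge\operatorname{dens}Y$. Then $Y\times\ell_2(\kappa)$ is weak Asplund if and only if $Y\in\mathcal S_\kappa$. Consequently the following are equivalent:*

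(a) *$Y$ belongs to Stegall's class;*

(b) *$Y\times Z$ is weak Asplund for every Asplund space $Z$;*

(c) *$Y\times H$ is weak Asplund for every Hilbert space $H$.*

**PROOF.** The unit vectors of $\ell_2(\kappa)$ and their coordinate functionals form a null system in the product. Apply Theorem 3.1 and Lemma 2.3. ∎

**COROLLARY 3.2.** *Let $Y$ be a weak Asplund space with a full null system. Then every closed subspace, every dense-range image and every finite power of $Y$ is weak Asplund. So is $Y\times Z$, whenever $Z$ is a weak Asplund space of the same density with a full null system.*

**PROOF.** Put $\kappa=\operatorname{dens}Y$. By Theorem 3.1 and Lemma 2.3, all these spaces belong to $\mathcal S_\kappa$. They also have density at most $\kappa$. ∎

## 4. A product which is not weak Asplund

We now show that under V = L the equality of densities cannot be omitted from Corollary 3.2. We use the spaces introduced by Kalenda [7].

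For an infinite set $A\subseteq\,]0,1[$, let $Y_A$ be the closed linear span, in the supremum norm, of $C[0,1]$ and the indicators $\chi_a$ of $[0,a]$, $a\in A$. It is a closed algebra containing the constants, hence a $C(K)$ space, and its density is $|A|$. The vectors $\chi_a$ and the functionals $y\mapsto y(a)-y(a+)$ form a full null system.

A map is *nowhere constant* if it is constant on no region. Call $A$ *$\kappa$-thin* if $u^{-1}(A)$ is meagre for every continuous nowhere constant map $u:T\to[0,1]$, where $T$ is completely metrizable of weight at most $\kappa$. This is universal meagreness [19] with a bound on the weight. Again it suffices to test $T=\kappa^\omega$.

The next proposition is essentially contained in [7, 8, 9]. We include a proof of the form that we need.

**PROPOSITION 4.1.** *$Y_A\in\mathcal S_\kappa$ if and only if $A$ is $\kappa$-thin.*

**PROOF.** Let $B^+$ be the positive part of the dual ball. The ball is contained in $B^+-B^+$, so by Lemma 2.3 it has $S_\kappa$ if and only if $B^+$ does. If $\mu\in B^+$ restricts to the measure $\nu$ on $C[0,1]$, then

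$$\nu([0,a[)\le\mu(\chi_a)\le\nu([0,a])\qquad(a\in A). \tag{3}$$

Suppose that $A$ is $\kappa$-thin, and let $\varphi:T\to B^+$ be a minimal usco, with $T$ as above. For $x$ in a dense $G_\delta$ set $T_0$, all elements of $\varphi(x)$ restrict to one measure $\nu_x$, which depends continuously on $x\in T_0$. Suppose that $x\in T_0$ and $\varphi(x)$ is not a singleton. Then $\varphi(x)(\chi_a)$ is not a singleton for some $a\in A$, and (3) gives $\nu_x(\{a\})>0$. There are a rational $c>0$ and a closed rational interval $I\ni a$ with $\nu_x(\{a\})\ge c$ and $\nu_x(I)<2c$.

Fix $c$ and $I$. Let $Q$ be the set of $x\in T_0$ such that $\nu_x(I)<2c$ and $\nu_x$ has an atom $u(x)\in I$ of mass at least $c$. This atom is unique. For positive measures, $\nu(I)$ is upper semicontinuous in $\nu$, and $\nu(\{a\})$ is upper semicontinuous in $(\nu,a)$. Hence $u$ is continuous, and $Q$ is the intersection of an open and a closed subset of $T_0$. In particular $Q\setminus\operatorname{int}Q$ is nowhere dense in $T_0$.

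Let $Q_0$ be the open subset of $\operatorname{int}Q$ on which $u$ is locally constant. In $\operatorname{int}Q\setminus\overline{Q_0}$ the set $u^{-1}(A)$ is meagre by hypothesis. On a region where $u$ has a constant value $a\in A$, the real minimal usco $\varphi(\cdot)(\chi_a)$ is single-valued outside a meagre set. So the points $x\in Q$ for which $u(x)\in A$ and $\varphi(x)(\chi_{u(x)})$ is not a singleton form a meagre set. There are countably many pairs $(c,I)$, and therefore $B^+$ has $S_\kappa$.

Conversely, let $u:T\to[0,1]$ be continuous and nowhere constant, with $u^{-1}(A)$ nonmeagre. The local extrema of $u$ form a meagre set. Indeed, suppose that the points $x$ which maximize $u$ on the ball of radius $1/k$ about $x$ were dense in a region of diameter less than $1/k$. Then $u$ would be constant on that region. Minima are treated in the same way.

Choose a minimal usco $\varphi$ contained in the usco

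$$x\mapsto\{\mu\in B^+:\mu|_{C[0,1]}=\delta_{u(x)}\}.$$

Suppose that $u(x)=a\in A$ and $x$ is not a local extremum. By (3), $\varphi(\cdot)(\chi_a)$ takes both values 0 and 1 arbitrarily near $x$, and hence at $x$. So $\varphi$ is multivalued on a nonmeagre set. ∎

The following construction uses a least counterexample argument, as in Jensen's proof of the diamond principle [6]. For condensation and forcing we refer to [5]. We write $\mathrm{ZF}^-$ for ZF without the power set axiom, formulated with collection. A sequence *meets* a set of nodes if one of its initial segments belongs to that set. It is *generic* over a model if it meets all dense sets of nodes in that model.

**PROPOSITION 4.2.** *Assume V = L. For every integer $n\ge1$ there is a set $A\subseteq\,]0,1[$ of size $\aleph_1$ which is $\omega_n$-thin but not $\omega_{n+1}$-thin.*

**PROOF.** Put $\kappa=\omega_n$, $\lambda=\omega_{n+1}$ and $\mathcal H=L_{\omega_{n+2}}$. For a sequence $x$ of ordinals define

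$$u(x)=\sum\{4^{-2^i3^j}:i,j\ge0,\ x(i)\le x(j)\}\in\,]0,1[.$$

This number codes the order relations among the terms of $x$. The map $u$ is continuous and nowhere constant on $\lambda^\omega$.

Call a countable ordinal $\beta$ *good* if $L_\beta$ satisfies $\mathrm{ZF}^-$ and "$\omega_{n+1}$ exists", and every element of $L_\beta$ is definable in $L_\beta$ without parameters. For good $\beta$ put $\lambda_\beta=\omega_{n+1}^{L_\beta}$. Let $x_\beta$ be the $<_L$-least element of $\lambda_\beta^\omega$ which is generic over $L_\beta$. By genericity its range is $\lambda_\beta$. Put

$$A=\{u(x_\beta):\beta\text{ is good}\}.$$

The set $A$ has size at most $\aleph_1$ and is definable in $\mathcal H$ without parameters.

*The set $A$ is not $\lambda$-thin.* Otherwise there are dense sets $D_k\subseteq\lambda^{<\omega}$ such that no $x$ meeting all of them has $u(x)\in A$. The $<_L$-least such sequence $(D_k)$ belongs to $\mathcal H$ and is definable there without parameters.

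The elements so definable form a countable elementary submodel of $\mathcal H$. By condensation its transitive collapse $\pi$ maps it onto some $L_\beta$, and $\beta$ is good. Since $x_\beta$ meets every $\pi(D_k)$, the sequence $x=\pi^{-1}\circ x_\beta$ meets every $D_k$. But $u(x)=u(x_\beta)\in A$, a contradiction. Countable sets are $\lambda$-thin, so it also follows that $|A|=\aleph_1$.

*The set $A$ is $\kappa$-thin.* Let $v:\kappa^\omega\to[0,1]$ be continuous and nowhere constant. For $x\in\kappa^\omega$ let $M_x$ be the Skolem hull of $\{v\}\cup\operatorname{ran}x$ in $\mathcal H$. For each Skolem term $\tau$ and integer $k$, consider the condition

"if $\tau(v,x|k)$ is a dense subset of $\kappa^{<\omega}$, then $x$ meets it".

It holds on a dense open set. Hence, for $x$ in a residual set, $x$ meets every dense subset of $\kappa^{<\omega}$ belonging to $M_x$. We show that $v(x)\notin A$ for each such $x$.

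Let $\pi:M_x\to L_\gamma$ be the transitive collapse, and put $\bar\kappa=\pi(\kappa)$, $\bar\lambda=\pi(\lambda)$ and $\bar x=\pi\circ x$. Then $\bar x$ is generic over $L_\gamma$ for $\bar\kappa^{<\omega}$. The function assigning to a node $s$ the set of rational intervals containing $v([s])$ belongs to $M_x$. Its collapse, together with $\bar x$, determines $v(x)$. Also, for each real $r\in M_x$, the nodes $s$ with $r\notin v([s])$ form a dense set in $M_x$. Therefore

$$v(x)\in L_\gamma[\bar x]\setminus L_\gamma. \tag{4}$$

Suppose that $v(x)=u(x_\beta)$ with $\beta$ good.

If $\beta<\gamma$, then $L_\gamma$ contains the satisfaction relation of $L_\beta$, and so regards $L_\beta$ as countable. Thus $L_\gamma$ contains a sequence in $\lambda_\beta^\omega$ generic over $L_\beta$. Being an initial segment of $<_L$, it contains $x_\beta$. This contradicts (4).

If $\gamma\le\beta$, then $\bar\lambda=\omega_{n+1}^{L_\gamma}\le\lambda_\beta$, because cardinals of $L_\beta$ below $\gamma$ are cardinals of $L_\gamma$. From $u(x_\beta)$ the model $L_\gamma[\bar x]$ recovers the well-founded relation $x_\beta(i)<x_\beta(j)$ on $\omega$. It therefore contains the rank function of this relation, which is $x_\beta$. So $\lambda_\beta$, and hence $\bar\lambda$, is countable in $L_\gamma[\bar x]$. This is impossible, since forcing of size $\bar\kappa$ preserves the successor $\bar\lambda$ of $\bar\kappa$. ∎

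**THEOREM 4.1.** *Assume V = L. For every integer $n\ge1$ there is a weak Asplund space $Y=C(K)$ of density $\aleph_1$, with a full null system, such that $Y\times\ell_2(\omega_n)$ is weak Asplund and $Y\times\ell_2(\omega_{n+1})$ is not.*

**PROOF.** Take $Y=Y_A$, with $A$ from Proposition 4.2. By Proposition 4.1, $Y$ belongs to $\mathcal S_{\omega_n}$ and not to $\mathcal S_{\omega_{n+1}}$. Apply Lemma 2.3 and Corollary 3.1. ∎

In particular, no large cardinal is needed for the consistency of a weak Asplund space outside Stegall's class. By Corollary 3.1, the space in [8] also has a product with a Hilbert space which is not weak Asplund, under the axioms used there.

## 5. Dependence of the result on the axioms

Let $\theta$ be supercompact, and let $\mathbf W$ be a generic extension by the Lévy collapse $\operatorname{Col}(\omega_1,<\theta)$. We use the following standard fact, obtained by lifting a supercompactness embedding [3].

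For every $\kappa$ there is a countably closed forcing extension $\mathbf W'$ of $\mathbf W$ with an elementary embedding $i:\mathbf W\to\mathbf M$, where $\mathbf M\subseteq\mathbf W'$ is transitive, such that $i[\kappa]$ belongs to $\mathbf M$ and has size at most $\aleph_1$ there.

The argument below is related to König's game reflection principle [11].

**PROPOSITION 5.1.** *In $\mathbf W$, $\mathcal S_{\aleph_1}=\mathcal S$.*

**PROOF.** Let $Y\notin\mathcal S$. For some $\kappa\ge\operatorname{dens}Y$ there is a minimal usco $\varphi:\kappa^\omega\to B_{Y^*}$ whose set $R$ of multivalued points is nonmeagre. Let $(y_\alpha)_{\alpha<\kappa}$ be dense in $Y$, and put $\varphi_\alpha=\varphi(\cdot)(y_\alpha)$. Then $R=\bigcup_\alpha R_\alpha$, where $R_\alpha$ is the set on which $\varphi_\alpha$ is multivalued.

Whenever a rational open interval $I$ meets $\varphi_\alpha([s])$, use (1) to choose an extension $c(\alpha,s,I)$ of $s$ with $\varphi_\alpha([c(\alpha,s,I)])\subseteq I$. We claim that there is a set $N\subseteq\kappa$ such that

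(i) $|N|\le\aleph_1$, and $c(\alpha,s,I)\in N^{<\omega}$ whenever it is defined with $\alpha\in N$ and $s\in N^{<\omega}$;

(ii) $N^\omega\cap\bigcup_{\alpha\in N}R_\alpha$ is nonmeagre in $N^\omega$.

First we check that $R$ remains nonmeagre in $\mathbf W'$, which has the same $\kappa^\omega$. Suppose that a condition forces that $\dot O_n$ $(n\geq1)$ are dense open sets whose intersection misses $R$. In $\mathbf W$, take as positions of rank $n$ the pairs $(s,r)$, where $r$ is a condition forcing $[s]\subseteq\dot O_n$. Start from the empty node and the given condition, and let successors extend both entries.

By Lemma 2.1, some $x\in R$ lies in all the sets $[s_n]$ along a sequence of successive positions. A lower bound of the corresponding conditions forces $x\in\bigcap\dot O_n$, a contradiction.

Now put $N=i[\kappa]$. The map $x\mapsto i(x)=i\circ x$ is a homeomorphism of $\kappa^\omega$ onto $N^\omega$, and the latter space is the same in $\mathbf M$ and $\mathbf W'$. It carries each $R_\alpha$ onto $i(R_\alpha)\cap N^\omega$. The union of these sets is nonmeagre in $\mathbf W'$, and hence in $\mathbf M$. So in $\mathbf M$ the set $N$ satisfies (i) and (ii) for the images of our data under $i$. The claim follows by elementarity.

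Take $N$ as in the claim, and a minimal usco $\psi\subseteq\varphi|N^\omega$. For $\alpha\in N$, condition (i) shows that $\varphi_\alpha|N^\omega$ satisfies (1). It is therefore minimal, and equals $\psi(\cdot)(y_\alpha)$. By (ii), $\psi$ is multivalued on a nonmeagre set. Thus $Y\notin\mathcal S_{\aleph_1}$. ∎

**THEOREM 5.1.** *In $\mathbf W$, every weak Asplund space which is separable or has an uncountable null system belongs to Stegall's class. Hence, if ZFC with a supercompact cardinal is consistent, the statement "the product of two weak Asplund spaces with full null systems is weak Asplund" is independent of ZFC.*

**PROOF.** The first assertion follows from Lemma 2.3, Theorem 3.1 and Proposition 5.1. Together with Lemma 2.3, it implies the quoted statement in $\mathbf W$. By Theorem 4.1 that statement fails in $L$. ∎

## 6. Generic differentiability of the scalarization in the parameter $(p,q)$

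We return to the setting of [18]. Let $X$ be a set, $f:X\to Y$ a mapping, and $C\subseteq Y$ a convex cone with $\operatorname{span}C=Y$. We call the problem of maximizing $f$ with respect to $C$ *convex* if $G=f(X)-C$ is closed and convex. Put

$$m(p,q)=\sup\{t:p+tq\in G\},\qquad g(p,q)=p+m(p,q)q.$$

Let $M_0$ be the set of $(p,q)\in Y\times Y$ for which $m(p,q)$ is finite and $p+\mathbf Rq$ meets $\operatorname{int}G$. For a convex problem, $M_0$ is open and $m$ and $g$ are locally Lipschitz on it [18, Proposition 3.1 and Corollary 3.1].

We say that $Y$ has property (D) if, for every convex problem in $Y$, the maps $m$ and $g$ are Hadamard differentiable on a residual subset of $M_0$.

**PROPOSITION 6.1.** *Every weak Asplund space has property* (D). *If $Z\times\mathbf R$ has property* (D), *then $Z$ is weak Asplund.*

**PROOF.** We first show that $g:M_0\to\partial G$ is open. Let $p+t_0q\in\operatorname{int}G$, so that $t_0<m(p,q)$. For $y\in\partial G$ near $g(p,q)$ put $p'=p+y-g(p,q)$. Then $p'+t_0q\in\operatorname{int}G$ and $p'+m(p,q)q=y$. By convexity $g(p',q)=y$.

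Let $Y$ be weak Asplund and $M_0\neq\emptyset$. After a translation, $0\in\operatorname{int}G$. Let $\rho$ be the Minkowski functional of $G$, and let $N$ be the set of its points of nondifferentiability in $\partial G$. Multiplication by scalars identifies $\partial G\times\,]0,\infty[$ with the open set $\{\rho>0\}$, so $N\times\,]0,\infty[$ is meagre. By the Kuratowski–Ulam theorem [13], $N$ is meagre in $\partial G$. Hence $g^{-1}(N)$ is meagre.

Take $(p,q)\in M_0\setminus g^{-1}(N)$ and put $\ell=\rho'(g(p,q))$. Then $\ell(q)>0$, because $\ell(p+t_0q)<1=\ell(g(p,q))$. The difference quotients of $m$ in a direction $(v,w)$ are bounded. Since $\rho\circ g=1$ and $\rho$ is Lipschitz, each of their cluster values $\mu$ satisfies $\ell(v+m(p,q)w+\mu q)=0$. Thus

$$m'(p,q)(v,w)=-\frac{\ell(v+m(p,q)w)}{\ell(q)}.$$

So $m$ and $g$ are Gâteaux differentiable at $(p,q)$. Being locally Lipschitz, they are Hadamard differentiable there.

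For the second assertion it suffices to consider a convex 1-Lipschitz function $\psi$ on $Z$, since a continuous convex function agrees locally with a multiple of such a function. Take

$$X=Z,\qquad f(z)=(z,-\psi(z)),\qquad C=\{(z,t):t\ge2\|z\|\}.$$

Then $G=\{(z,t):t\le-\psi(z)\}$, and the first coordinate of $g$ is a continuous open surjection of $M_0$ onto $Z$.

Suppose that $g(p,q)=f(z)$ and $\xi\in\partial\psi(z)$. The functional $\ell=(\xi,1)$ supports $G$ at $g(p,q)$ and $\ell(q)>0$, so

$$m(p+v,q)\le m(p,q)-\ell(v)/\ell(q).$$

If $m$ is differentiable at $(p,q)$, this determines $\ell/\ell(q)$, and hence $\xi$. So $\psi$ is Gâteaux differentiable at $z$. Lemma 2.2 completes the proof. ∎

**THEOREM 6.1.** *A Banach space $Y$ belongs to Stegall's class if and only if $Y\times H$ has property* (D) *for every Hilbert space $H$. If V = L, there are two spaces with property* (D), *one of them a Hilbert space, whose product does not have it.*

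**PROOF.** Property (D) is invariant under isomorphisms, and $H\times\mathbf R$ is isomorphic to a Hilbert space. So the first assertion follows from Proposition 6.1 and Corollary 3.1. For the second, use Theorem 4.1 with $n=1$, Proposition 6.1, and the isomorphism between $\ell_2(\omega_2)$ and $\ell_2(\omega_2)\times\mathbf R$. ∎

The failure occurs for a problem of the form used in Proposition 6.1. Its cone is closed, pointed and solid, and its objective is bi-Lipschitz onto its image.

## 7. Conclusions

By Corollary 3.1, Stegall's class is the largest class of weak Asplund spaces which contains the Hilbert spaces and is closed under finite products. For the scalarization method, it is exactly the class of objective spaces in which generic differentiability survives the addition of arbitrary Hilbert-valued criteria. These statements, like Corollary 3.2, are theorems of ZFC.

We have not obtained a counterexample to the product problem in ZFC alone. If a supercompact cardinal is consistent, Theorem 5.1 restricts the form of any such example. In the model $\mathbf W$, one of its factors would have to be a nonseparable weak Asplund space with no uncountable null system.
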